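# Asymptotically optimal sandwich algorithms for higher dimensional convex Pareto sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A sandwich algorithm encloses the Pareto set of a convex multi-objective problem between an inner and an outer approximation, and stops when the two are provably close. We ask how many optimizations this requires. The $m$ objectives are scaled to $[0,1]$, each optimization is solved exactly and returns one point with one supporting hyperplane, and the guarantee is additive $\varepsilon$-dominance. Only optimizations are counted.

Firstly, we fix $m$ and let $\varepsilon\to0$. For every convex problem, smooth or not, the smallest possible number is $(\tau_{m-1}\Omega+o(1))\varepsilon^{-(m-1)/2}$. Here $\tau_{m-1}$ is a sphere covering constant and $\Omega$ is a curvature integral of the Pareto set. An algorithm that knows nothing about the problem attains this number with two batches of regularized weighted sums. Its ratio to the best choice made with full knowledge thus tends to one whenever $\Omega>0$. Its worst case over all convex problems is also optimal up to a factor $1+o(1)$. Secondly, ordinary weighted sums come arbitrarily close to the same leading coefficient on every fixed problem. Thirdly, for all $m\ge2$ and $\varepsilon\le1/16$, the worst-case number is
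$$(2\pi\varepsilon)^{-m/2}\,e^{O(m\varepsilon^{1/4})}\,(m/\varepsilon)^{O(1)}.$$
A single list of regularized weighted sums, the same for all problems, attains this bound.

**Keywords:** Convexity, Covering, $\varepsilon$-dominance, Inner and outer approximation, Multi-objective optimization, Oracle complexity, Pareto set, Sandwich algorithms.

## 1 Introduction

Before a decision maker can explore the trade-offs of a multi-objective problem (MOP), a database of solutions has to be computed. In radiation therapy, each entry is a treatment plan and costs one large optimization. Craft and Bortfeld (2008) therefore asked how many plans are needed, and studied the question on clinical cases.

For convex MOPs, such databases are usually built by sandwich algorithms (Solanki et al. (1993), Craft et al. (2006), Bokrantz and Forsgren (2013)). The computed points span an inner approximation $IPS$, and their supporting hyperplanes bound an outer approximation $OPS$. Rennen et al. (2011) introduced the measure $\alpha(OPS,IPS)$, which turns the two approximations into a guarantee in terms of $\varepsilon$-dominance. They also showed that the choice of optimizations matters a great deal. On their radiation therapy case, their enhanced algorithm needed 14 optimizations for a guarantee that cost the next best method 42. This raises the question of how far such savings can go.

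The known theory gives the order in $\varepsilon$. The order $\varepsilon^{-(m-1)/2}$ for polytopal approximation is due to Dudley (1974) and Bronshtein and Ivanov (1975). Rote (1992) proved it for sandwich algorithms in the plane. Algorithms of this order in higher dimensions were analyzed, under various assumptions, by Kamenev (1992), Klamroth and Tind (2007), Lammel and Küfer (2023), and Ararat et al. (2024); see also Lotov et al. (2004). These results leave a dimension-dependent gap between what an algorithm uses and what is necessary. For a known convex body, Naszódi et al. (2020) obtain an inner approximation with $e^{O(m)}\varepsilon^{-(m-1)/2}$ vertices, which still leaves an exponential factor undetermined.

Exact asymptotics are known for the one-sided approximation of a given smooth body (Schneider (1981), Gruber (1993), Böröczky (2000); see the survey of Hoehner (2025)). These formulas are the closest predecessors of ours. They too contain a covering density and the square root of a curvature. They do not say how to find the points when the body is unknown, and they give no bound that is uniform over all bodies.

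We obtain three results. In all of them, the objectives lie in $[0,1]$, the tolerance is $\varepsilon$ in every objective, optimizations are exact, and only optimizations are counted.

Firstly, for fixed $m$ we find the limit of $\varepsilon^{(m-1)/2}$ times the smallest number of optimizations, for every convex MOP. We give an algorithm with two batches that attains this limit. Suppose that the limit is positive, as it is when the Pareto set contains a smooth, positively curved piece of dimension $m-1$. Then no sandwich algorithm can save a fixed percentage of these optimizations as $\varepsilon\to0$, even if it is told the Pareto set in advance. The same holds for the worst case over all convex MOPs, where the problem may depend on $\varepsilon$. The restriction to a fixed problem or to the worst case is natural: Daskalakis et al. (2016) showed, for weighted sums and closely related error measures, that no algorithm has a bounded ratio over all problems and all tolerances at once.

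Secondly, we show that on every fixed problem ordinary weighted sums come arbitrarily close to the same limit. It suffices to start the enhanced algorithm of Rennen et al. (2011) from a suitable initial design.

Thirdly, we determine the exponential growth in the number of objectives, to first order for small $\varepsilon$. For fixed $\varepsilon\le1/16$ and $m\to\infty$, the worst-case growth factor per objective is $(2\pi\varepsilon)^{-1/2}(1+O(\varepsilon^{1/4}))$. Attaining it requires no adaptivity: one list of optimizations serves all convex MOPs with $m$ objectives.

Section 2 fixes the model, and Section 3 introduces the regularized weighted sum. Sections 4, 5 and 6 contain the three results. Section 7 discusses their limitations.

## 2 Problem definition and notation

### 2.1 Certificates

We minimize $m\ge2$ convex objectives $f_1,\dots,f_m$ over a convex set $X$. As in the tests of Rennen et al. (2011), every objective has a lower bound and an imposed upper bound, and the tolerance is a fraction $\varepsilon$ of their difference. After scaling, the MOP is described by the convex set
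$$Z=\{z\in[0,1]^m \mid f(x)\le z\text{ for some }x\in X\},$$
which we assume to be nonempty and closed. Our results hold for the class $\mathcal Z_m$ of all nonempty compact convex subsets of $[0,1]^m$.

We write $\mathbf 1$ for the all-ones vector and $\Delta=\{w\ge0\mid \mathbf 1^\top w=1\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the volume of a set.

**Definition 1.** A pair $(w,z)\in\Delta\times Z$ is a *supporting pair* of $Z$ if $z$ minimizes $w^\top z$ over $Z$. Supporting pairs $(w^j,z^j)$, $j=1,\dots,n$, define
$$IPS=\operatorname{conv}\{z^1,\dots,z^n\},\qquad OPS=\{z\in[0,1]^m\mid (w^j)^\top z\ge (w^j)^\top z^j\text{ for all }j\}.$$

The error $\alpha=\alpha(OPS,IPS)$ is the smallest $t$ such that every $z\in OPS$ has a point $\hat z\in IPS$ with $\hat z\le z+t\mathbf 1$. By the minimax theorem,
$$\alpha=\max_{w\in\Delta}\gamma(w),\qquad\text{where}\quad \gamma(w)=\min_j w^\top z^j-\min_{z\in OPS}w^\top z. \tag{1}$$
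Adding pairs never increases $\gamma(w)$.

**Definition 2.** A finite set of supporting pairs is an *$\varepsilon$-certificate* if $\alpha\le\varepsilon$. The smallest size of an $\varepsilon$-certificate for $Z$ is $N(Z,\varepsilon)$. The worst case is $N_m(\varepsilon)=\sup_{Z\in\mathcal Z_m}N(Z,\varepsilon)$.

An algorithm that obtains one supporting pair per optimization needs at least $N(Z,\varepsilon)$ optimizations to guarantee $\alpha\le\varepsilon$. This holds whichever scalarization it uses and whatever it knows about $Z$.

### 2.2 Curvature of a Pareto set

Put $d=m-1$. We identify $w\in\Delta$ with the vector $q$ of its first $d$ coordinates, which ranges over a simplex $Q\subset\mathbb R^d$. To a point $z$ we assign $p=p(z)=(z_m-z_i)_{i\le d}$. Then $w^\top z=z_m-q^\top p$, and
$$(w-w')^\top(z'-z)=(q-q')^\top(p-p'). \tag{2}$$
Define the convex function $u(q)=-\min_{z\in Z}w^\top z$ on $Q$, and let $u=+\infty$ outside $Q$. Every supporting pair satisfies $p\in\partial u(q)$.

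We call an interior point $q_0$ of $Q$ *regular* if there are a vector $p_0$ and a symmetric matrix $H=H(q_0)\succeq0$ such that
$$p=p_0+H(q-q_0)+o(|q-q_0|)\qquad\text{uniformly over }p\in\partial u(q),\text{ as }q\to q_0. \tag{3}$$
Almost every point of $Q$ is regular, by the theorems of Alexandrov and Mignot (see Alberti and Ambrosio (1999)).

**Definition 3.** The *curvature integral* of $Z$ is $\displaystyle\Omega(Z)=\int_Q\sqrt{\det H(q)}\,dq$.

The set $p([0,1]^m)$ is the zonotope generated by $\mathbf 1$ and the $d$ negative unit vectors, so it has volume $m$. Hence $\int_Q\det H\le m$. As $|Q|=1/d!$, the Cauchy–Schwarz inequality gives
$$\Omega(Z)\le\sqrt{m/d!}\,. \tag{4}$$

To treat corners and flat parts in the same way, we use the parametrization of Minty (1962). For $y\in\mathbb R^d$, let
$$J(y)=\arg\min_{q\in Q}\{u(q)+\tfrac12|q-y|^2\},\qquad \Gamma(y)=(J(y),\,y-J(y)).$$
The following facts are standard. The map $\Gamma$ is 1-Lipschitz, and $p\in\partial u(q)$ holds if and only if $(q,p)=\Gamma(q+p)$. Almost everywhere, $J$ has a symmetric derivative $M=M(y)$ with $0\preceq M\preceq I$. Note that $q+p(z)$ lies in $Y=[-1,2]^d$ for all $q\in Q$ and $z\in[0,1]^m$.

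**Lemma 1.** *For almost every $y$, either $M(y)$ is singular, or $J(y)$ is regular and $M(y)=(I+H(J(y)))^{-1}$. Moreover,*
$$\Omega(Z)=\int_Y\sqrt{\det\big(M(I-M)\big)}\,dy.$$

*Proof.* A regular point $q_0$ has the single preimage $y=q_0+p_0\in Y$ under $J$. If $J(y+k)=q_0+\xi$, then $|\xi|\le|k|$, and (3) gives $k=(I+H)\xi+o(|k|)$. Thus $M(y)=(I+H)^{-1}$.

The other points of $Q$ form a null set. By the area formula for Lipschitz maps, $\det M=0$ almost everywhere on the preimage of this set. This proves the first claim. The area formula also turns $\int\sqrt{\det H}\,dq$ into the integral of $\sqrt{\det(M^{-1}-I)}\,\det M$ over the preimage of the regular points, which proves the second. ∎

### 2.3 Coverings

Let $\operatorname{cov}(U,r)$ be the smallest number of balls of radius $r$ that cover $U\subset\mathbb R^d$. Let $\kappa_d$ be the volume of the unit ball, let $\vartheta_d$ be the density of the thinnest covering of $\mathbb R^d$ by equal balls, and put $\tau_d=\vartheta_d/\kappa_d$. For instance, $\tau_1=1/2$ and $\tau_2=2/(3\sqrt3)$. For bounded Jordan measurable $U$,
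$$\lim_{r\to0}r^d\operatorname{cov}(U,r)=\tau_d|U| \tag{5}$$
(Kolmogorov and Tikhomirov (1959); see also Gruber (1993)).

## 3 Regularized weighted sums

A weighted sum fixes the normal $w$ and gives no control over the point that is returned. We let the normal move at a quadratic price. Take $\psi(w)=a^\top w+\frac12w^\top Bw$ with $B\succeq0$, strictly convex on $\Delta$, and consider
$$\min_{z\in Z}F(z),\qquad F(z)=\max_{w\in\Delta}\{w^\top z-\psi(w)\}. \tag{6}$$
The function $F$ is a Tchebycheff function smoothed in the manner of Nesterov (2005). It is convex, nondecreasing and differentiable, and $\nabla F(z)$ is the maximizing $w$. Problem (6) is therefore a single convex optimization over $X$.

If $z'$ solves (6) and $w'=\nabla F(z')$, then $(w',z')$ is a supporting pair. It is also a saddle point of $w^\top z-\psi(w)$ on $\Delta\times Z$. The next lemma says what this pair contributes to (1). The bound does not depend on $Z$, so it is known before (6) is solved.

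**Lemma 2.** *Let $z'\in\mathbb R^m$, $w'=\nabla F(z')$ and $\delta\ge0$. Let $w\in\Delta$, and let $z$ satisfy $(w')^\top z\ge (w')^\top z'-\delta$. If $a+Bw-z=Br+\mu\mathbf 1$ for some $r\in\mathbb R^m$ and $\mu\in\mathbb R$, then*
$$w^\top(z'-z)\le\tfrac14r^\top Br+\delta.$$

*Proof.* Put $k=w-w'$, so that $k^\top\mathbf 1=0$. The optimality of $w'$ gives $k^\top z'\le k^\top(a+Bw')$. Therefore
$$w^\top(z'-z)-\delta\le k^\top(z'-z)\le k^\top(a+Bw-z)-k^\top Bk=k^\top Br-k^\top Bk\le\tfrac14r^\top Br.\qquad∎$$

For a $d\times d$ matrix $A\succ0$ and $b\in\mathbb R^d$, let $P(A,b)$ be problem (6) with $\psi=\frac12|A^{1/2}q-2b|^2$, up to a constant. Define
$$L_A(q,p)=\tfrac12(A^{1/2}q+A^{-1/2}p).$$
Lemma 2 applies with $r=(q+A^{-1}p-2A^{-1/2}b,\,0)$ and $\mu=-z_m$. So once $P(A,b)$ has been solved, its solution $z'$ satisfies
$$w^\top(z'-z)\le|L_A(q,p(z))-b|^2\qquad\text{for all }w\in\Delta,\ z\in OPS. \tag{7}$$
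By the saddle point property, the weight returned by $P(I,y/2)$ is $J(y)$.

## 4 An optimal algorithm for a fixed number of objectives

### 4.1 General idea behind the algorithm

By (7), building a certificate is a covering problem. Using $A=I$ everywhere corresponds to the constructions of Dudley (1974) and Bronshtein and Ivanov (1975), who project a net onto the body. The best matrix, however, varies over the Pareto set. A small first batch tells us which matrix to use where. Details of $Z$ that the first batch misses do no harm, because (7) holds for every $Z$.

Let $n=\lceil\frac14\log_2(1/\varepsilon)\rceil$ and $h=3\cdot2^{-n}$. The *cubes of level $\ell$* are the $2^{\ell d}$ closed cubes obtained by dividing every side of $Y$ into $2^\ell$ equal parts. The algorithm has the following steps.

1. For every vertex $g$ of a cube of level $n$, solve $P(I,g/2)$. This gives $\Gamma(g)$.
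2. For every cube $C$ of level $\ell\le n$, let $D_C\subset\mathbb R^{2d}$ be the union of the balls of radius $\sqrt d\,h$ around the points $\Gamma(g)$ with $g\in C$. Choose $A_C\succ0$ to minimize $\nu_C=\operatorname{cov}(L_{A_C}(D_C),\sqrt\varepsilon)$.
3. Select the level for which $\sum_C\nu_C$ is smallest.
4. For every cube $C$ of that level, solve $P(A_C,b)$ for the $\nu_C$ centers $b$ of the covering.

Only Steps 1 and 4 involve the MOP. Within each of them, the optimizations are independent. We denote their total number by $T(Z,\varepsilon)$.

**Theorem 1.** *Fix $m\ge2$ and let $d=m-1$. For every $Z\in\mathcal Z_m$ and $0<\varepsilon<1$, the algorithm returns an $\varepsilon$-certificate. Moreover:*

*(a) For every $Z\in\mathcal Z_m$,*
$$\lim_{\varepsilon\to0}\varepsilon^{d/2}\,T(Z,\varepsilon)=\lim_{\varepsilon\to0}\varepsilon^{d/2}N(Z,\varepsilon)=\tau_d\,\Omega(Z).$$

*(b) The function $\Omega$ has a maximum $\Omega_m>0$ on $\mathcal Z_m$, and*
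$$\lim_{\varepsilon\to0}\varepsilon^{d/2}\sup_{Z\in\mathcal Z_m}T(Z,\varepsilon)=\lim_{\varepsilon\to0}\varepsilon^{d/2}N_m(\varepsilon)=\tau_d\,\Omega_m.$$

### 4.2 Correctness and upper bound

**Lemma 3.** *The pairs found in Steps 1 and 4 form an $\varepsilon$-certificate.*

*Proof.* The final set $OPS$ is itself an element of $\mathcal Z_m$. Let $\bar\Gamma$ be its Minty parametrization. Each pair from Step 1 remains a saddle point when $Z$ is replaced by $OPS$. Hence $\bar\Gamma(g)=\Gamma(g)$ for every vertex $g$.

Take $w\in\Delta$, and let $z$ minimize $w^\top z$ over $OPS$. Then $(q,p(z))=\bar\Gamma(y)$ for some $y\in Y$. Let $C$ be a cube of the selected level that contains $y$. Some vertex $g\in C$ is within distance $\sqrt d\,h$ of $y$. As $\bar\Gamma$ is 1-Lipschitz, $(q,p(z))\in D_C$. Thus $|L_{A_C}(q,p(z))-b|^2\le\varepsilon$ for one of the centers $b$, and (7) gives $\gamma(w)\le\varepsilon$. ∎

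In the next proposition the problem may change with the tolerance. This is what yields part (b).

**Proposition 1.** *If $Z_k\to Z$ in the Hausdorff metric and $\varepsilon_k\to0$, then $\limsup_k\varepsilon_k^{d/2}\,T(Z_k,\varepsilon_k)\le\tau_d\,\Omega(Z)$.*

*Proof.* Step 1 uses $O(\varepsilon_k^{-d/4})$ optimizations, which is negligible. The functions $u_k$ of the sets $Z_k$ converge uniformly to $u$ on $Q$. Strong convexity gives $|J_k-J|^2\le2\max_Q|u_k-u|$, so $\Gamma_k\to\Gamma$ uniformly.

Fix a level $\ell$, a cube $C$ of that level and a matrix $A\succ0$. The compact set $L_A\Gamma(C)$ lies in the interior of a finite union $U$ of cubes whose volume exceeds $|L_A\Gamma(C)|$ by as little as we wish. For large $k$, the set $L_A(D_C)$ computed for $(Z_k,\varepsilon_k)$ lies in $U$. By (5),
$$\limsup_k\varepsilon_k^{d/2}\nu_C\le\tau_d\,|L_A\Gamma(C)|.$$
Step 3 selects the best level. Hence, for every $\ell$,
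$$\limsup_k\varepsilon_k^{d/2}\,T(Z_k,\varepsilon_k)\le\tau_d\int_Y\omega_\ell(y)\,dy,\qquad \omega_\ell(y)=\inf_{A\succ0}\frac{|L_A\Gamma(C_\ell(y))|}{|C_\ell(y)|},$$
where $C_\ell(y)$ is the cube of level $\ell$ that contains $y$. Since $L_I\Gamma(y)=y/2$, we have $\omega_\ell\le2^{-d}$.

Let $J$ be differentiable at $y$, and fix $A$. Then $L_A\Gamma(C_\ell(y))$ lies within distance $o(2^{-\ell})$ of the image of $C_\ell(y)$ under the linearization of $L_A\Gamma$ at $y$. Therefore
$$\limsup_{\ell\to\infty}\omega_\ell(y)\le\left|\det\tfrac12\big(A^{1/2}M+A^{-1/2}(I-M)\big)\right|.$$
Let $\mu_1,\dots,\mu_d\in[0,1]$ be the eigenvalues of $M$. Choose $A^{1/2}$ with the same eigenvectors and with eigenvalues $t_i>0$. The right-hand side becomes $\prod_i\frac12\big(t_i\mu_i+(1-\mu_i)/t_i\big)$. Its infimum over the $t_i$ is $\prod_i\sqrt{\mu_i(1-\mu_i)}$, also when some $\mu_i$ equals $0$ or $1$. The reverse Fatou lemma and Lemma 1 now give $\limsup_\ell\int_Y\omega_\ell\le\Omega(Z)$. ∎

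### 4.3 Lower bound

We write $|\xi|_H^2=\xi^\top H\xi$.

**Lemma 4.** *Let $q_0$ be regular with $H\succ0$, and let $R>0$ and $r>1$. For all sufficiently small $\varepsilon$, every $\varepsilon$-certificate has the following property: for each $q$ with $|q-q_0|\le R\sqrt\varepsilon$, it contains a weight $q^j$ with $|q^j-q|_H\le r\sqrt\varepsilon$.*

*Proof.* Let $(w,z)$ be a supporting pair with weight $q$. Let $(w',z')$ be any supporting pair with $|q'-q|_H>r\sqrt\varepsilon$. Take the point $q''$ of the segment $[q,q']$ with $|q''-q|_H=r\sqrt\varepsilon$, and take $p''\in\partial u(q'')$. Convexity of $u$ along the segment gives
$$(w')^\top(z-z')=u(q')-u(q)-p^\top(q'-q)\ge u(q'')-u(q)-p^\top(q''-q),$$
$$w^\top(z'-z)=u(q)-u(q')-(p')^\top(q-q')\ge u(q)-u(q'')-(p'')^\top(q-q'').$$
By (3), both right-hand sides equal $\frac12r^2\varepsilon+o(\varepsilon)$, uniformly in $q$ and $q'$. For small $\varepsilon$, both exceed $\varepsilon/2$.

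Suppose that a certificate has no weight as claimed, and put $\bar z=z-\frac\varepsilon2\mathbf 1$. By the first inequality, $\bar z$ satisfies all cuts of the certificate. The same inequality, with $w'$ a unit vector, shows that $\bar z\ge0$. Thus $\bar z\in OPS$. By the second inequality, $w^\top(z^j-\bar z)>\varepsilon$ for all $j$. This contradicts $\gamma(w)\le\varepsilon$. ∎

**Proposition 2.** *For every $Z\in\mathcal Z_m$, $\liminf_{\varepsilon\to0}\varepsilon^{d/2}N(Z,\varepsilon)\ge\tau_d\,\Omega(Z)$.*

*Proof.* Take smallest certificates along a sequence $\varepsilon\to0$. Let $n_{\varepsilon,R}(q_0)$ be the number of pairs whose weight lies in the cube with center $q_0$ and side $R\sqrt\varepsilon$. Then
$$\varepsilon^{d/2}N(Z,\varepsilon)=\int_{\mathbb R^d}R^{-d}\,n_{\varepsilon,R}(q_0)\,dq_0.$$
Let $q_0$ be regular with $H\succ0$, and let $r>1$. By Lemma 4, for small $\varepsilon$ the $H$-balls of radius $r\sqrt\varepsilon$ around the counted weights cover the concentric cube of side $(R-c)\sqrt\varepsilon$. Here $c$ depends only on $H$ and $r$. By (5),
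$$\liminf_{R\to\infty}\ \liminf_{\varepsilon\to0}\ R^{-d}\,n_{\varepsilon,R}(q_0)\ge\tau_d\,r^{-d}\sqrt{\det H(q_0)}.$$
At regular points with singular $H$, this inequality is trivial. Apply Fatou's lemma in $\varepsilon$ and then in $R$, and let $r\to1$. ∎

*Proof of Theorem 1.* Lemma 3 gives correctness, and hence $N\le T$. Part (a) follows from Proposition 2 and from Proposition 1 with $Z_k=Z$.

For (b), choose $\varepsilon_k\to0$ and $Z_k$ such that $\varepsilon_k^{d/2}\,T(Z_k,\varepsilon_k)$ tends to $\limsup_{\varepsilon\to0}\varepsilon^{d/2}\sup_ZT(Z,\varepsilon)$. By Blaschke's selection theorem, we may assume that $Z_k\to Z^*\in\mathcal Z_m$. The two propositions give
$$\tau_d\sup_Z\Omega(Z)\le\liminf_{\varepsilon\to0}\varepsilon^{d/2}N_m(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^{d/2}\sup_ZT(Z,\varepsilon)\le\tau_d\,\Omega(Z^*).$$
So equality holds throughout. The maximum is positive because $\Omega>0$ for a ball. ∎

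For $m=2$, the Pareto curve $\sqrt{z_1}+\sqrt{z_2}=1$ has $u(q)=-q(1-q)$ and attains (4). Hence $N_2(\varepsilon)\sim(2\varepsilon)^{-1/2}$. For $m=3$, Theorem 1 and (4) show that $(\sqrt2/3+o(1))/\varepsilon$ optimizations suffice, uniformly over all convex MOPs.

## 5 Using ordinary weighted sums

### 5.1 An initial design for the enhanced algorithm

The enhanced algorithm of Rennen et al. (2011) repeatedly solves the weighted sum for a weight that maximizes $\gamma$. It finds this weight among the facet normals by linear programming. We keep this rule and add two initial batches.

Fix $\lambda>1$ and $0<r<1$, and put $h=\varepsilon^{1/4}$.

1. Solve the weighted sums for all $q\in h\mathbb Z^d\cap Q$. For each grid cube $C\subset Q$, form the matrix of difference quotients of $p$ along the $d$ edges at one corner. Let $H_C$ be its symmetric part.
2. If $\lambda^{-1}I\preceq H_C\preceq\lambda I$, cover the cube concentric with $C$ and of side $h+\varepsilon^{3/8}$ by as few $H_C$-balls of radius $r\sqrt\varepsilon$ as possible. Solve the weighted sums for the centers that lie in $Q$.
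3. While $\alpha>\varepsilon$, solve the weighted sum for a maximizer of $\gamma$.

**Theorem 2.** *For every $m\ge2$ and $\delta>0$ there are $\lambda$ and $r$ with the following property. For every fixed $Z\in\mathcal Z_m$, the algorithm returns an $\varepsilon$-certificate, and the number $T'(Z,\varepsilon)$ of weighted sums satisfies*
$$\limsup_{\varepsilon\to0}\varepsilon^{d/2}\,T'(Z,\varepsilon)\le\tau_d\,\Omega(Z)+\delta.$$

### 5.2 Analysis

Call $q_0$ *good* if it is regular and $\lambda^{-1}I\prec H(q_0)\prec\lambda I$. At every regular point $q_0$, the matrix $H_C$ of a cube containing $q_0$ tends to $H(q_0)$, by (3).

**Lemma 5.** *Let $q_0$ be good and $R>0$. For small $\varepsilon$, after Step 2 we have $\gamma(w)\le\varepsilon$ whenever $|q-q_0|\le R\sqrt\varepsilon$.*

*Proof.* Replace $q$ by $H^{1/2}(q-q_0)/\sqrt\varepsilon$ and $p$ by $H^{-1/2}(p-p_0)/\sqrt\varepsilon$. On bounded sets, the weights $q^j$ of Step 2 then form a covering of radius $r+o(1)$, and $p^j=q^j+o(1)$. For $z\in OPS$ and every $j$, identity (2) gives
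$$w^\top(z^j-z)/\varepsilon\le(q-q^j)^\top(p-p^j).$$

If $|p-q|\le10$, choose $q^j$ within distance $r+o(1)$ of $(q+p)/2$. The right-hand side equals $|q^j-\frac{q+p}2|^2-\frac14|p-q|^2+o(1)$, which is less than 1.

If $|p-q|>10$, choose $q^j$ within distance 1 of $q+2(p-q)/|p-q|$. The right-hand side equals $(q-q^j)^\top(p-q)+(q-q^j)^\top(q-p^j)$, which is at most $-10+9+o(1)$. ∎

The next proof refines the packing argument used by Kamenev (1992) and Lotov et al. (2004). The refinement shows that the nearly flat and the sharply curved parts contribute little.

**Lemma 6.** *The number $T_3$ of iterations of Step 3 is finite, and $\limsup_{\varepsilon\to0}\varepsilon^{d/2}\,T_3=O(\lambda^{-1/2})$, with a constant that depends only on $m$.*

*Proof.* In iteration $k$, let $\alpha_k$ be the error, $w^k$ the weight and $z^k$ the new point. Let $\bar z^k$ minimize $(w^k)^\top z$ over the current $OPS$. Write $\alpha_k=i_k+o_k$, where $o_k=(w^k)^\top(z^k-\bar z^k)$ and $i_k$ is the minimum of $(w^k)^\top(z-z^k)$ over the current $IPS$.

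Fix $\sigma=2^l\varepsilon$ with $l\ge0$, and consider the iterations with $\sigma<\alpha_k\le2\sigma$. We split them into two classes. If $i_k\ge\sigma/4$, put $p^k=p(z^k)$. Otherwise, put $p^k=p(\bar z^k)$.

For $j<k$ in the first class, $(w^k-w^j)^\top(z^j-z^k)\ge i_k\ge\sigma/4$. For $j<k$ in the second class, we have $(w^j)^\top(\bar z^k-\bar z^j)\ge o_j$ and $(w^k)^\top\bar z^j\ge(w^k)^\top z^k-\alpha_j$. Hence
$$(w^k-w^j)^\top(\bar z^j-\bar z^k)\ge o_k-\alpha_j+o_j=o_k-i_j\ge\sigma/2.$$
By (2), within each class and for every $A\succ0$,
$$|L_A(q^k,p^k)-L_A(q^j,p^j)|^2\ge(q^k-q^j)^\top(p^k-p^j)\ge\sigma/4. \tag{8}$$
With $A=I$, the points $y^k=q^k+p^k\in Y$ are at least $\sqrt\sigma$ apart. Each class thus has $O(\sigma^{-d/2})$ elements, and $T_3$ is finite.

In both classes, $u(q)\ge u(q^k)+(p^k)^\top(q-q^k)-2\sigma$ for all $q$. In the first class, $p^k$ is a subgradient. In the second, the inequality follows from $w^\top\bar z^k\ge-u(q)-\alpha_k$ and $(w^k)^\top\bar z^k\le-u(q^k)$. Take $q=J(y^k)$ and add the subgradient inequality at $J(y^k)$. This gives
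$$|q^k-J(y^k)|^2\le2\sigma. \tag{9}$$

Now fix $l$ and a class. Let $n_\varepsilon(y)$ count its points $y^k$ in the cube with center $y$ and side $\lambda\sqrt\sigma$. The size of the class, multiplied by $\sigma^{d/2}$, equals $\int\lambda^{-d}n_\varepsilon(y)\,dy$. The integrand is $O(1)$ and vanishes outside a shrinking neighborhood of $Y$. By Lemma 1, almost every $y$ falls into one of two cases.

In the first case, $J(y)$ is good. By (9), any counted weight $q^k$ is within $O(\lambda\sqrt\sigma)$ of $J(y)$. By Lemma 5, Step 3 does not select such a weight when $\varepsilon$ is small. So $n_\varepsilon(y)=0$ eventually.

In the second case, $M(y)$ has a unit eigenvector $\xi$ whose eigenvalue is within $1/\lambda$ of $0$ or of $1$. Suppose that it is near $0$. For small $\varepsilon$, differentiability and (9) show that $\xi^\top q^k$ varies by $O(\sqrt\sigma)$ over the counted points. The vectors $q^k$ and $p^k$ vary by $O(\lambda\sqrt\sigma)$. Let $A$ have eigenvalue $\lambda$ on $\xi$ and eigenvalue $1$ on $\xi^\perp$. The points $L_A(q^k,p^k)$ then lie in a box with one side $O(\sqrt{\lambda\sigma})$ and $d-1$ sides $O(\lambda\sqrt\sigma)$. By (8), $n_\varepsilon(y)=O(\lambda^{d-1/2})$. If the eigenvalue is near $1$, exchange the roles of $q$ and $p$ and use $A^{-1}$.

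By the reverse Fatou lemma, the size of the class, multiplied by $\varepsilon^{d/2}$, has upper limit $O(2^{-ld/2}\lambda^{-1/2})$. The same quantity is $O(2^{-ld/2})$ for every $\varepsilon$, so we may sum over $l$. ∎

*Proof of Theorem 2.* Step 1 costs $O(\varepsilon^{-d/4})$ optimizations. The matrices accepted in Step 2 lie in a compact set, so (5) applies to them uniformly. Step 2 therefore costs at most
$$(1+o(1))\,\tau_d\,r^{-d}\varepsilon^{-d/2}\sum_C h^d\sqrt{\det H_C},$$
where the sum is over the accepted cubes. This sum is the integral of a uniformly bounded function whose upper limit is at most $\sqrt{\det H}$ almost everywhere. Its upper limit is thus at most $\Omega(Z)$. With Lemma 6,
$$\limsup_{\varepsilon\to0}\varepsilon^{d/2}\,T'\le r^{-d}\tau_d\,\Omega(Z)+O(\lambda^{-1/2}).$$
Because of (4), suitable $r$ and $\lambda$ can be chosen independently of $Z$. ∎

## 6 Many objectives

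### 6.1 Result and general idea

Theorem 1 does not say how small $\varepsilon$ must be in terms of $m$. The next theorem has no such condition.

**Theorem 3.** *There is an absolute constant $c$ such that, for all $m\ge2$ and $0<\varepsilon\le1/16$,*
$$\frac{\varepsilon}{8m}\left(\frac{1-\varepsilon/2}{\sqrt{2\pi\varepsilon}}\right)^m\le N_m(\varepsilon)\le c\,m^{5/2}\log(1/\varepsilon)\left(\frac{e^{6\varepsilon^{1/4}}}{\sqrt{2\pi\varepsilon}}\right)^m.$$
*There is one list of problems (6), of at most the size on the right, that gives an $\varepsilon$-certificate for every $Z\in\mathcal Z_m$. An algorithm that uses only ordinary weighted sums attains the upper bound up to a further factor $O(m^2\varepsilon^{-5/4})$.*

The constructions are motivated by (4). Equality there would require uniformly distributed weights to be mapped to uniformly distributed points. This is the connection between optimal transport and maximal volume found by Kim et al. (2010). For large $m$, the scaled weights $v_i=mw_i$ are nearly exponentially distributed, which suggests the curve $z_i=e^{-v_i}$.

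For the lower bound, we build a Pareto set from this curve. For the upper bound, we use regularizers whose derivatives are lines that cross the curve with the opposite slope. The main point is that these lines serve points off the curve as well as points on it.

### 6.2 One list for all problems

Put $\eta=\varepsilon^{1/4}\le1/2$. Draw $\zeta_1,\dots,\zeta_m$ independently and uniformly from $\mathcal I=[\eta/(4m),(1+\eta)^2]$, and consider (6) with
$$B=\operatorname{diag}(m\zeta_i),\qquad a_i=\zeta_i(1+\log\zeta_i)-\eta.$$
Lemma 2 with $\mu=0$ shows that its solution $z'$ satisfies, for all $w\in\Delta$ and $z\in OPS$,
$$w^\top(z'-z)\le\frac1m\sum_{i=1}^m g(\zeta_i;mw_i,z_i)^2,\qquad g(\zeta;v,t)=\frac{\zeta(1+v+\log\zeta)-t-\eta}{2\sqrt\zeta}. \tag{10}$$
We say that $\zeta$ *covers* $(w,z)$ if the right-hand side of the inequality in (10) is at most $\varepsilon$.

**Lemma 7.** *For $v\in[0,m]$ and $t\in[0,1]$, there is a number $\zeta_0$ with the following property. If $|r|\le\eta^{3/2}$, then $\zeta=\zeta_0+e^{-v/2}r$ lies in $\mathcal I$ and satisfies $|g(\zeta;v,t)|\le e^{3\eta}|r|$.*

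*Proof.* The numerator of $g$ is negative near $\zeta=0$ and nonnegative at $\zeta=1+\eta$. Let $\zeta_0\in(0,1+\eta]$ be a zero, and put
$$s=1+v+\log\zeta_0=(t+\eta)/\zeta_0.$$
Then $0<s\le2m$, so $\zeta_0\ge\eta/(2m)$. Furthermore,
$$\zeta_0^2e^v=\zeta_0e^{s-1}\ge\zeta_0s\ge\eta.$$
Hence $|\zeta-\zeta_0|\le\eta\zeta_0$, which gives $\zeta\in\mathcal I$ and $|\log(\zeta/\zeta_0)|\le2\eta$.

At a point $\zeta'$ between $\zeta_0$ and $\zeta$, the derivative of the numerator is $1+s+\log(\zeta'/\zeta_0)$. Its absolute value is at most $(1+s)e^{2\eta}$. Using $(1+s)/2\le e^{(s-1)/2}=e^{v/2}\sqrt{\zeta_0}$, we obtain
$$|g(\zeta;v,t)|\le e^{3\eta}\,\frac{1+s}{2\sqrt{\zeta_0}}\,|\zeta-\zeta_0|\le e^{3\eta}|r|.\qquad∎$$

**Lemma 8.** *Every $(w,z)\in\Delta\times[0,1]^m$ is covered with probability at least*
$$\rho=\frac{e^{-6\eta m}(2\pi\varepsilon)^{m/2}}{2\sqrt m}.$$

*Proof.* Let $U\subset\mathbb R^m$ be the ball of radius $e^{-3\eta}\sqrt{m\varepsilon}$ around the origin, and let $U'=U\cap[-\eta^{3/2},\eta^{3/2}]^m$. Apply $s\mapsto\int_0^se^{-t^2/\eta^3}dt$ to every coordinate. This maps $U$ injectively into $U'$, with Jacobian at least $e^{-m\varepsilon/\eta^3}=e^{-\eta m}$. Thus
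$$|U'|\ge e^{-4\eta m}\kappa_m(m\varepsilon)^{m/2}.$$

Now apply Lemma 7 to every coordinate, with $v_i=mw_i$. Each $r\in U'$ gives a vector $\zeta\in\mathcal I^m$ that covers $(w,z)$. The map $r\mapsto\zeta$ has Jacobian $e^{-\sum_iv_i/2}=e^{-m/2}$, whatever $w$ is. The density of $\zeta$ is at least $e^{-2\eta m}$. The claim follows from Stirling's bound $\kappa_m\ge(2\pi e/m)^{m/2}/(2\sqrt m)$. ∎

*Proof of the upper bounds in Theorem 3.* We use the net theorem of Haussler and Welzl (1987) and Blumer et al. (1989). For a family of semialgebraic sets of VC-dimension $D$, a sample of $O(D\rho^{-1}\log(2/\rho))$ independent points meets every member of probability at least $\rho$, with probability at least $1/2$.

Expand the squares in (10). For fixed $(w,z)$, the covering condition is a linear inequality in the $5m$ quantities $a_i^2/\zeta_i$, $a_i/\zeta_i$, $1/\zeta_i$, $a_i$ and $\zeta_i$. Half-spaces of $\mathbb R^{5m}$ have VC-dimension $5m+1$, and $\log(2/\rho)=O(m\log(1/\varepsilon))$. So, with probability at least $1/2$, a random list of the stated size covers every $(w,z)\in\Delta\times[0,1]^m$. By (1) and (10), such a list gives $\alpha\le\varepsilon$ for every $Z$.

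For ordinary weighted sums, take the list for tolerance $(1-1/m)\varepsilon$. Its size bound is larger by at most a constant factor. Since $B\succeq(\eta/4)I$, the gradient of $F$ is $(4/\eta)$-Lipschitz. The squared diameter of $Z$ is at most $m$.

Solve each problem (6) by the Frank–Wolfe method, whose steps are weighted sums with weights $\nabla F\in\Delta$. By Jaggi (2013, Theorem 2), within $O(m/(\eta\delta))$ steps it reaches an iterate $z'$ with
$$(w')^\top z'-\min_{z\in Z}(w')^\top z\le\delta,\qquad w'=\nabla F(z').$$
The point $z'$ is a convex combination of computed points, and the weighted sum for $w'$ has been solved. Lemma 2 therefore gives (10) with an extra term $\delta$, and $\min_jw^\top z^j\le w^\top z'$. With $\delta=\varepsilon/m$, we obtain $\alpha\le\varepsilon$ using $O(m^2\varepsilon^{-5/4})$ weighted sums per problem. ∎

### 6.3 A hard problem

We need two classical inequalities.

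**Lemma 9.** *For $a>0$,*
$$\Gamma(a+\tfrac12)\le\sqrt{2\pi}\,(a/e)^a\qquad\text{and}\qquad \nu(a):=\int_0^\infty\frac{a^t}{\Gamma(t+1)}\,dt\le e^a,$$
*where $\Gamma$ now denotes the gamma function. The first inequality also holds for $a=0$, with $0^0=1$.*

*Proof.* The quotient of the two sides of the first inequality tends to 1 as $a\to\infty$. It is increasing, by the standard bound $(\log\Gamma)'(a+\frac12)>\log a$. For the second, $\nu(0+)=0$ and
$$(e^{-a}\nu(a))'=\int_0^1\frac{e^{-a}a^{t-1}}{\Gamma(t)}\,dt.$$
For each $t$, the integrand is a probability density in $a$. Hence $e^{-a}\nu(a)\le1$. ∎

*Proof of the lower bound in Theorem 3.* Define
$$\Phi(z)=\sum_i(z_i\log z_i-z_i+1),\qquad v_i(z)=-\log z_i,\qquad V(z)=\sum_iv_i(z).$$
The Bregman distance of the convex function $\Phi$ is
$$K(z',z)=\sum_i\Big(z_i'\log\frac{z_i'}{z_i}-z_i'+z_i\Big)=\Phi(z')-\Phi(z)+v(z)^\top(z'-z). \tag{11}$$
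On the unit cube, $0\le\Phi\le m$. So there is a $t\in\{\varepsilon,2\varepsilon,\dots,\lceil m/\varepsilon\rceil\varepsilon\}$ for which the set
$$U=\{z\in(\varepsilon/2,1)^m\mid t-\varepsilon\le\Phi(z)\le t\}$$
has volume at least $\frac{\varepsilon}{2m}(1-\varepsilon/2)^m$. Let $Z=\{z\in[0,1]^m\mid\Phi(z)\le t\}$, and consider an $\varepsilon$-certificate for $Z$ with $n$ pairs. For $z\in U$, the point $\bar z=z-\frac\varepsilon2\mathbf 1$ lies in the unit cube. There are two cases.

If $\bar z\in OPS$, apply (1) with $w=v(z)/V(z)$. Some $j$ satisfies $w^\top(z^j-z)\le\varepsilon/2$. By (11),
$$K(z^j,z)\le\varepsilon+\tfrac\varepsilon2V(z). \tag{12}$$

If $\bar z\notin OPS$, some $j$ satisfies $(w^j)^\top(z-z^j)<\varepsilon/2$. Since $(w^j)^\top z>\varepsilon/2$, we have $(w^j)^\top z^j>0$. As $\Phi(\mathbf 1)=0<t$, there is a Lagrange multiplier $\mu\ge0$ such that $z^j$ minimizes $(w^j)^\top z+\mu\Phi(z)$ over the cube. It is positive, because $\mu=0$ would give $(w^j)^\top z^j=0$. Hence $\Phi(z^j)=t$ and $z^j_i=e^{-w^j_i/\mu}$, so that $w^j=v(z^j)/V(z^j)$. By (11),
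$$K(z,z^j)\le\tfrac\varepsilon2V(z^j). \tag{13}$$

We now bound the volume that one index $j$ can account for. Substitute $z_i=\varepsilon s_i$, and write $z_i^j=\varepsilon b_i$. By Lemma 9, the points $z\in U$ that satisfy (12) have volume at most
$$\int_Ue^{1+V(z)/2-K(z^j,z)/\varepsilon}\,dz\le e\prod_i\sqrt\varepsilon\,(e/b_i)^{b_i}\,\Gamma(b_i+\tfrac12)\le e\,(2\pi\varepsilon)^{m/2}.$$
Those that satisfy (13) have volume at most
$$\int_Ue^{V(z^j)/2-K(z,z^j)/\varepsilon}\,dz\le\prod_i\sqrt\varepsilon\,e^{-b_i}\int_{1/2}^\infty b_i^{s-1/2}(e/s)^s\,ds\le\prod_i\sqrt{2\pi\varepsilon}\,e^{-b_i}\nu(b_i)\le(2\pi\varepsilon)^{m/2}.$$
Every $z\in U$ satisfies (12) or (13) for some $j$. Therefore $n(1+e)(2\pi\varepsilon)^{m/2}\ge|U|$. As $2(1+e)<8$, this is the stated bound. ∎

At a tolerance of one percent, for example, the lower bound grows like $3.96^m$ or faster.

## 7 Conclusions and future research

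We have determined how many exact optimizations the guarantee $\alpha(OPS,IPS)\le\varepsilon$ requires for convex MOPs with objectives in $[0,1]$, in two regimes. For fixed $m$ and $\varepsilon\to0$, the coefficient of $\varepsilon^{-(m-1)/2}$ is $\tau_{m-1}\Omega(Z)$ for each problem and $\tau_{m-1}\Omega_m$ in the worst case. One algorithm with two batches attains both. For many objectives and small $\varepsilon$, the worst case grows by a factor of about $(2\pi\varepsilon)^{-1/2}$ per objective, and a single batch attains this growth.

These results have limitations. We did not count the geometric computations, and we make no claim that the optimal coverings of Sections 4 and 5 can be found quickly. A fixed lattice covering can be used instead, with its density in the place of $\vartheta_d$. For three objectives, the hexagonal lattice loses nothing. When $\Omega(Z)=0$, as for a fixed linear MOP, Theorem 1(a) only says that both numbers are $o(\varepsilon^{-d/2})$, and it does not bound their ratio. The factor $e^{6\varepsilon^{1/4}}$ in Theorem 3 is large at the tolerances used in practice, and we have not tested the algorithms numerically.

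Three questions remain open. The first is the value of $\Omega_m$ for $m\ge3$. The second is the exact growth factor per objective at a fixed tolerance. The third is the exact worst-case coefficient, for fixed $m$, of algorithms that use only ordinary weighted sums.
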